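# A SHORT PROOF OF THE EMPIRICAL LIKELIHOOD THEOREM FOR A VECTOR MEAN

Claude

*Autonomous unpublished manuscript*

Owen's theorem states that, for i.i.d. random vectors with a finite nonzero variance matrix, the empirical likelihood region for the mean is convex and has a chi-squared limiting coverage probability. At a fixed level, the coverage error is $O(n^{-1/2})$ when fourth moments are finite. We prove all three assertions from two short lemmas. The first uses one inequality for the logarithm to decide whether the region covers the mean, without locating the maximizing weights. The second obtains the rate by conditioning on half of the sample. Beyond elementary probability, the proof uses only the law of large numbers, the central limit theorem and, for the rate, the Berry–Esseen theorem for sums of i.i.d. vectors.

*Key words and phrases.* Berry–Esseen theorem, confidence region, coverage error, empirical likelihood, Wilks' theorem.

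## 1. Introduction

Suppose that $X_1,\ldots,X_n$ is a random sample from a distribution on $\mathbb R^p$. Write $\delta_x$ for the unit mass at $x$ and $F_n=n^{-1}\sum\delta_{X_i}$ for the empirical distribution. A probability distribution $F$ has empirical likelihood ratio

$$R(F)=\prod_{i=1}^n \frac{F\{X_i\}}{F_n\{X_i\}}.$$

Owen (1988, 1990) formed a confidence region for the mean from those distributions on the sample whose ratio is at least $r$:

$$C_{r,n}=\left\{\int x\,dF(x)\;\middle|\;F\ll F_n,\ R(F)\ge r\right\}.$$

Our subject is the main theorem of Owen (1990).

**THEOREM 1.** *Suppose that $X_1,X_2,\ldots$ are i.i.d. in $\mathbb R^p$, with mean $\mu_0$ and a finite variance matrix $\Sigma$ of rank $q>0$. Fix $0<r<1$. The region $C_{r,n}$ is convex, and*

$$P(\mu_0\in C_{r,n})\to P\big(\chi^2_{(q)}\le-2\log r\big)\qquad\text{as } n\to\infty. \tag{1.1}$$

*If also $E\|X_1\|^4<\infty$, then*

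$$\Big|P(\mu_0\in C_{r,n})-P\big(\chi^2_{(q)}\le-2\log r\big)\Big|=O(n^{-1/2}). \tag{1.2}$$

The usual proof maximizes $R(F)$ over distributions with mean $\mu_0$. It shows that $\mu_0$ is interior to the convex hull of the data, introduces a Lagrange multiplier, bounds it, expands the equation that defines it and substitutes the result into the likelihood.

All of these steps can be omitted. To show that $\mu_0$ is covered it is enough to exhibit one set of weights, and to show that it is not covered it is enough to exhibit one trial multiplier. Both can be written down explicitly, and the same inequality verifies both. It follows that $\mu_0$ is covered exactly when the standardized sample mean lies in a fixed ball, unless that mean falls in a random shell around the boundary or a remainder term is large. Assertions (1.1) and (1.2) then come from two estimates of the probability of this exceptional event.

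The remainder of Section 1 gives an example showing what a proof of the rate must supply, and then reviews earlier work. Section 2 contains the proof. A corollary records that the constant in (1.2) can be bounded in terms of $q$, $r$ and a standardized fourth moment.

### 1.1. *Example*

Let $T\sim\chi^2_{(q)}$, fix $x>0$ and put

$$T_n=T+n^{-1/4}\,1\{x-n^{-1/4}<T\le x\}.$$

Then $E|T_n-T|=O(n^{-1/2})$, and so $T_n-T=O_p(n^{-1/2})$. Nevertheless

$$P(T\le x)-P(T_n\le x)=P(x-n^{-1/4}<T\le x)$$

is of exact order $n^{-1/4}$. Thus a remainder of order $n^{-1/2}$ does not by itself give (1.2). Its dependence on the leading term matters too.

The argument for (1.2) in Owen (1990) bounds the remainders in the $O_p$ sense, in its displays (2.19) and (2.20), and appeals to the Berry–Esseen theorem for a studentized quadratic form. Both steps need further justification. Lemma 2 below handles the remainder and the studentization together.

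### 1.2. *Related literature*

The multiplier proof of (1.1) appears in Owen (1990) and in Owen (2001, Chapter 11). Hjort, McKeague and Van Keilegom (2009) instead compare the maximum of the dual objective with that of a quadratic. They keep the convex hull property as a hypothesis, which for i.i.d. data is checked by a Glivenko–Cantelli theorem over half spaces.

The closest precedent for our Lemma 1 is Lemma 5.2 of Peng and Schick (2013). It is also deterministic, and it removes the need for empirical process theory. Its proof establishes a criterion for the origin to be interior to the convex hull, and then bounds and expands the exact multiplier.

Duchi, Glynn and Namkoong (2021) and Namkoong (2026) work directly with the weights. They derive limit laws, for general divergences and functionals, from quadratic approximations that hold uniformly over a class of functions or over nearby candidate means. Here no approximation to the region or to the profile likelihood is needed, since each sample requires only one inequality at one explicit vector. These later results are more general than (1.1), but they are limit theorems and do not assert (1.2).

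For the rate, DiCiccio, Hall and Romano (1991) obtain a smaller error under the stronger conditions needed for Edgeworth expansions. Without those conditions, a standard tool is a randomized concentration inequality proved by Stein's method, as in Chen and Shao (2007) and, for vectors, Shao and Zhang (2022). Liu, Shao, Shi and Xu (2026) use Stein's method to prove Berry–Esseen bounds for Hotelling's statistic. We use no such result about nonlinear statistics.

The individual devices in our proof have precedents. The treatment of ties is Owen's, and is proved again below. The weights in (2.4) are those of Euclidean likelihood (Owen, 1991), known in survey sampling as linear calibration weights (Deville and Särndal, 1992). The upper bound in Lemma 1 is the easy half of the duality in Owen (1990, Section 3). Inserting a trial multiplier into a quadratic lower bound for the logarithm is also familiar; Gupta, Sethi and Agrawal (2026) give a recent scalar instance. Splitting a remainder by blocks of observations and then conditioning, as in Lemma 2, is used for degenerate $U$-statistics by Liu, Liu, Shao, Shi and Xu (2026, Section 3.1). Our contribution is to reduce the whole coverage problem to the one sided inequality (2.3), with an error term to which this splitting applies directly.

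## 2. Proof of Theorem 1

We first express coverage in terms of standardized observations and weights. Put $c=(-2\log r)^{1/2}$. Vectors carry the Euclidean norm and matrices the Frobenius norm, which dominates the operator norm. The letter $K$ denotes constants that depend only on $q$ and $r$.

By the spectral theorem there is a $q\times p$ matrix $A$, one-to-one on the range of $\Sigma$, with $A\Sigma A'=I$. Set

$$Y_i=A(X_i-\mu_0),\qquad y_i=n^{-1/2}Y_i.$$

The $Y_i$ are i.i.d. in $\mathbb R^q$ with mean $0$ and variance $I$. With probability 1 every $X_i-\mu_0$ lies in the range of $\Sigma$, and we discard the null set where this fails.

The distributions $F\ll F_n$ are the mixtures $\sum w_i\delta_{X_i}$ with $w_i\ge0$ and $\sum w_i=1$. A value $x$ that occurs $k$ times in the sample contributes the factor $(nF\{x\}/k)^k$ to $R(F)$. By the arithmetic–geometric mean inequality, this factor is at least the product of the $k$ corresponding numbers $nw_i$, with equality when $F\{x\}$ is shared equally among them. Hence $R(F)$ is the maximum of $\prod nw_i$ over the weights representing $F$. It follows that $\mu_0\in C_{r,n}$ if and only if there are weights with

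$$w_i>0,\qquad \sum w_i=1,\qquad \sum w_iy_i=0,\qquad \sum\log(nw_i)\ge-c^2/2. \tag{2.1}$$

Let $b=2c+4c^3$, and define

$$Z=\sum y_i,\qquad S=\sum y_iy_i',\qquad D=\|S-I\|+b\sum\|y_i\|^3. \tag{2.2}$$

We measure the distance from $z\in\mathbb R^q$ to the sphere of radius $c$ by

$$g(z)=\min\left\{1,\ \left|\frac{\|z\|}{c}-1\right|\right\}.$$

The first lemma involves no probability.

**LEMMA 1.** *Let $y_1,\ldots,y_n\in\mathbb R^q$ be any vectors for which $2D<g(Z)$. Then (2.1) has a solution if and only if $\|Z\|\le c$.*

**PROOF.** Since $4c^3\|y_i\|^3\le D<1/2$, we have $c\|y_i\|<1/2$ for every $i$. The power series for the logarithm gives $\log(1+t)\ge t-t^2/2-|t|^3$ for $|t|\le1/2$. So whenever $\|\lambda\|\le c$, each $1+\lambda'y_i$ is positive and

$$
\begin{aligned}
\sum\log(1+\lambda'y_i)&\ge\lambda'Z-\tfrac12\lambda'S\lambda-c\|\lambda\|^2\sum\|y_i\|^3\\
&\ge\lambda'Z-\tfrac12(1+D)\|\lambda\|^2.
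\end{aligned}
\tag{2.3}
$$

Suppose that $\|Z\|>c$, so that $\|Z\|>c(1+2D)$ by hypothesis. Take $\lambda=cZ/\|Z\|$. If $w$ satisfies the first three conditions in (2.1), then the positive numbers $nw_i(1+\lambda'y_i)$ have average 1, and so their product is at most 1. By (2.3),

$$\sum\log(nw_i)\le-\sum\log(1+\lambda'y_i)\le-c\|Z\|+\tfrac12(1+D)c^2<-c^2/2.$$

Thus (2.1) has no solution.

Suppose instead that $\|Z\|\le c$, so that $\|Z\|<c(1-2D)$. The eigenvalues of $S$ are at least $1-D>0$. Take $\lambda=-S^{-1}Z$, for which

$$\|\lambda\|\le c\,\frac{1-2D}{1-D}\le c(1-D).$$

The weights

$$w_i=\frac{1+\lambda'y_i}{n+\lambda'Z} \tag{2.4}$$

are positive and sum to 1. They satisfy $\sum w_iy_i=0$ because $Z+S\lambda=0$. By (2.3) and the inequality $\log(1+t)\le t$,

$$\sum\log(nw_i)=\sum\log(1+\lambda'y_i)-n\log\Big(1+\frac{\lambda'Z}{n}\Big)\ge-\tfrac12(1+D)\|\lambda\|^2\ge-c^2/2,$$

where the last step uses $(1+D)(1-D)^2\le1$. Thus (2.4) solves (2.1). □

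The second lemma is needed only for the rate. It uses the classical multivariate Berry–Esseen theorem, which we quote with the constant of Raič (2019). If $Y_1,\ldots,Y_m$ are i.i.d. in $\mathbb R^q$ with mean $0$, variance $I$ and $\beta=E\|Y_1\|^3<\infty$, and if $G\sim N(0,I)$, then

$$\left|P\Big(m^{-1/2}\sum_{i=1}^mY_i\in B\Big)-P(G\in B)\right|\le(42q^{1/4}+16)\,\beta\, m^{-1/2} \tag{2.5}$$

for every measurable convex set $B$. We apply it only to balls.

**LEMMA 2.** *Suppose that $\beta=E\|Y_1\|^3<\infty$. Partition $\{1,\ldots,n\}$ into sets $J_1$ and $J_2$, each of size at least $n/3$. For $k=1,2$, let $D_k\ge0$ be a measurable function of $(Y_i)_{i\in J_k}$. Then*

$$P\big(g(Z)\le2D_1+2D_2\big)\le K\big(ED_1+ED_2+\beta n^{-1/2}\big).$$

**PROOF.** Write $Z_k=\sum_{i\in J_k}y_i$. Fix $a\in\mathbb R^q$ and $0\le t<1$. The set $\{z\mid g(a+z)\le t\}$ is a closed ball of radius $c(1+t)$ with the concentric open ball of radius $c(1-t)$ removed, so its volume is at most $Kt$. The normal law with mean $0$ and variance $(|J_k|/n)I$ has density at most $(3/(2\pi))^{q/2}<1$. Applying (2.5) with $m=|J_k|$ to the two balls, rescaled by $(n/m)^{1/2}$, gives

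$$P\big(g(a+Z_k)\le t\big)\le K\big(t+\beta n^{-1/2}\big). \tag{2.6}$$

Taking $K\ge1$ makes (2.6) true for $t\ge1$ as well.

The event in the lemma implies that $g(Z)\le4D_1$ or $g(Z)\le4D_2$. Now $Z=Z_1+Z_2$, and $Z_2$ is independent of $(Z_1,D_1)$. Condition on this pair and use (2.6) with $k=2$, $a=Z_1$ and $t=4D_1$. Taking expectations,

$$P\big(g(Z)\le4D_1\big)\le K\big(4ED_1+\beta n^{-1/2}\big).$$

Exchange the indices and add the two bounds. □

**PROOF OF THEOREM 1.** The function $\log R(F)$ is concave in $F$, so $\{F\ll F_n\mid R(F)\ge r\}$ is convex. Its image $C_{r,n}$ under the linear map $F\mapsto\int x\,dF$ is therefore convex.

By (2.1) and Lemma 1,

$$\big|P(\mu_0\in C_{r,n})-P(\|Z\|\le c)\big|\le P\big(g(Z)\le2D\big). \tag{2.7}$$

To prove (1.1), note that $Z\to G$ in distribution by the central limit theorem, so $P(\|Z\|\le c)\to P(\chi^2_{(q)}\le c^2)$. The law of large numbers gives $S\to I$ in probability. By dominated convergence,

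$$E\min\Big\{1,\sum\|y_i\|^3\Big\}\le nE\min\{1,\|y_1\|^3\}\le E\Big[\|Y_1\|^2\min\{1,n^{-1/2}\|Y_1\|\}\Big]\to0.$$

Hence $D\to0$ in probability, and $g(Z)-2D\to g(G)$ in distribution. Since $g(G)>0$ with probability 1, the right side of (2.7) tends to 0. This proves (1.1).

To prove (1.2), let $\kappa=E\|Y_1\|^4<\infty$. The Cauchy–Schwarz inequality gives $\beta\le(q\kappa)^{1/2}$. For $n\ge2$, let $J_1$ consist of the first $\lfloor n/2\rfloor$ indices and $J_2$ of the rest, so that each has size at least $n/3$. Put

$$D_k=\Big\|\frac1n\sum_{i\in J_k}(Y_iY_i'-I)\Big\|+b\sum_{i\in J_k}\|y_i\|^3.$$

Then $D\le D_1+D_2$ by the triangle inequality. The matrices $Y_iY_i'-I$ are independent with mean 0, and $E\|Y_iY_i'-I\|^2=\kappa-q$. The first term of $D_k$ therefore has second moment at most $\kappa/n$, and

$$ED_k\le(\kappa^{1/2}+b\beta)\,n^{-1/2}.$$

By Lemma 2, the right side of (2.7) is at most $K(\kappa/n)^{1/2}$. By (2.5), so is $|P(\|Z\|\le c)-P(\chi^2_{(q)}\le c^2)|$. Adding these bounds proves (1.2). □

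The proof of the rate took no limits, so it also gives a finite sample statement. Let $\Sigma^+$ denote the Moore–Penrose inverse of $\Sigma$.

**COROLLARY 1.** *Assume the conditions of Theorem 1, including $E\|X_1\|^4<\infty$, and let*

$$\kappa=E\Big[\big((X_1-\mu_0)'\Sigma^+(X_1-\mu_0)\big)^2\Big].$$

*There is a constant $K$, depending only on $q$ and $r$, such that for every $n\ge1$,*

$$\Big|P(\mu_0\in C_{r,n})-P\big(\chi^2_{(q)}\le-2\log r\big)\Big|\le K(\kappa/n)^{1/2}.$$

**PROOF.** This $\kappa$ equals $E\|Y_1\|^4$, so the bound for $n\ge2$ was obtained above. For $n=1$ it holds with any $K\ge1$, because $\kappa\ge q^2\ge1$. □

## REFERENCES

CHEN, L. H. Y. and SHAO, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* **13** 581–599.

DEVILLE, J.-C. and SÄRNDAL, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* **87** 376–382.

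DICICCIO, T., HALL, P. and ROMANO, J. (1991). Empirical likelihood is Bartlett-correctable. *Ann. Statist.* **19** 1053–1061.

DUCHI, J. C., GLYNN, P. W. and NAMKOONG, H. (2021). Statistics of robust optimization: A generalized empirical likelihood approach. *Math. Oper. Res.* **46** 946–969.

GUPTA, P., SETHI, A. and AGRAWAL, S. (2026). Reliable scale-free bandits via empirical likelihood. arXiv:2610.18055.

HJORT, N. L., MCKEAGUE, I. W. and VAN KEILEGOM, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* **37** 1079–1111.

LIU, C., LIU, S.-H., SHAO, Q.-M., SHI, H. and XU, J.-Y. (2026). Berry–Esseen bounds for degenerate $U$-statistics. arXiv:2612.30656.

LIU, S.-H., SHAO, Q.-M., SHI, H. and XU, J.-Y. (2026). Sharp moderate deviations and uniform Berry–Esseen bounds for Hotelling's $T^2$-statistic via Stein's method. arXiv:2611.08074.

NAMKOONG, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

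OWEN, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75** 237–249.

OWEN, A. B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18** 90–120.

OWEN, A. B. (1991). Empirical likelihood for linear models. *Ann. Statist.* **19** 1725–1747.

OWEN, A. B. (2001). *Empirical Likelihood*. Chapman and Hall/CRC, Boca Raton, Fla.

PENG, H. and SCHICK, A. (2013). Empirical likelihood approach to goodness of fit testing. *Bernoulli* **19** 954–981.

RAIČ, M. (2019). A multivariate Berry–Esseen theorem with explicit constants. *Bernoulli* **25** 2824–2853.

SHAO, Q.-M. and ZHANG, Z.-S. (2022). Berry–Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. *Bernoulli* **28** 1548–1576.
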